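\documentclass[a4paper,english]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem*{rem*}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}

\begin{document}

\title{On majorizing measures and the maximum of processes\\ with conditional increment controls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix $1<p<\infty$ and a time set $I\subseteq[0,T]$ containing $T$. This paper concerns real, integrable, adapted processes whose conditional increments obey a deterministic bound
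\begin{equation}
\big\|\E(X_t|\F_s)-X_s\big\|_p\le d(s,t),\quad\text{for all }s<t\text{ in }I.\label{cond}
\end{equation}
For $d(s,t)=A|t-s|^h$ with $ph>1$, X. Liu \cite{Liu} proved a Doob type inequality
\begin{equation}
\Big\|\sup_{t}|X_t|\Big\|_p\le\frac{p}{p-1}\|X_T\|_p+L.\label{doob}
\end{equation}
We ask which controls $d$ allow such an inequality. When $d$ is a metric of diameter $D$, related in any way to the order of time, we prove (\ref{doob}) with $L=C_p\M_p$, where
\[
\M_p=\inf_{\mu}\sup_{t}\int_0^D\mu\big(B(t,\varepsilon)\big)^{-1/p}d\varepsilon
\]
is the majorizing measure functional. The main result is a converse which needs no assumption on the geometry (Theorem \ref{order}). Every finite metric space can be ordered so that this value of $L$ is optimal up to a factor depending only on $p$. A compact metric space has $\M_p<\infty$ if and only if (\ref{cond}) forces a.s.\ boundedness on each of its countable subsets, in each order with a last element. Such a converse fails in general for Kolmogorov's condition
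\begin{equation}
\|X_t-X_s\|_p\le d(s,t).\label{kolm}
\end{equation}

If the metric is monotone, that is, increasing with the interval $[s,t]$, the given order is already extremal. For a continuous monotone metric on $[0,T]$, we show that $\M_p<\infty$ is necessary and sufficient for (\ref{doob}), and for all processes satisfying (\ref{cond}) to have finite up-crossing numbers (Theorem \ref{up}). For the same metrics, $\M_{p\wedge2}<\infty$ is necessary and sufficient for every such process to be a martingale plus a continuous adapted process (Theorem \ref{dec}). For an arbitrary positive $d$ on a finite time set in a prescribed order, the best $L$ is given, within the factor $p/(p-1)$, by a deterministic convex problem (Theorem \ref{net}).
\end{abstract}

\section{A Doob type inequality for arbitrary controls}

Write $\E_s=\E(\,\cdot\,|\F_s)$ and $\xi_{s,t}=\E_sX_t-X_s$. The letter $r$ always stands for one of the two exponents $p$ and $p\wedge2$, and $p'$, $r'$ are the conjugate exponents. Constants $C$, and those implicit in $\asymp$, depend only on $p$. Time sets have at least two points, and $d(s,t)>0$ for $s<t$. No path regularity is assumed, so suprema of processes are taken over countable sets of times.

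A \emph{partition} is a set $\pi=\{s_0<\dots<s_m=T\}\subseteq I$. We put
\[
A^\pi(X)=\sum_{k=1}^m\xi_{s_{k-1},s_k},
\]
which is the terminal value of the compensator in the Doob decomposition along $\pi$. For finite $I$, define
\[
\D_p=\sup\Big\|\max_{t\in I}|X_t-\E_tX_T|\Big\|_p,\qquad\A_p=\sup\|A^I(X)\|_p,
\]
where the suprema run over all filtered probability spaces and all processes satisfying (\ref{cond}). Subtracting a martingale does not affect (\ref{cond}). By Doob's inequality, $\D_p$ is therefore the best constant $L$ in (\ref{doob}).

\begin{lem}\label{basic}
Let $\{\eta_e\}$ be a finite family in $L^p$, and let $\theta_e$ be deterministic functions on $I$ with $\sum_e|\theta_e(s)|^{r'}\le1$ for all $s$. Put
\[
W_s=\sum_e\theta_e(s)\E_s\eta_e,\qquad\Lambda=\Big(\sum_e\|\eta_e\|_p^r\Big)^{1/r},
\]
and suppose that $W_T=0$. Then $\|\max_{s\in\pi}|W_s|\|_p\le p'\Lambda$ for every partition $\pi$. If $r\le2$, then also $\|A^\pi(W)\|_p\le C\Lambda$, with $C=1$ for $p=2$.
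\end{lem}

\begin{proof}
Let $Z=(\sum_e|\eta_e|^r)^{1/r}$. Then $|W_s|\le\E_sZ$, and $\|Z\|_p\le\Lambda$ because $r\le p$. Doob's inequality gives the first assertion.

Let $P_0=\E_{s_0}$ and $P_j=\E_{s_j}-\E_{s_{j-1}}$. Then
\[
A^\pi(W)=\sum_{k=1}^m\sum_{j<k}P_j(W_{s_k}-W_{s_{k-1}})=-\sum_{j<m}P_jW_{s_j},\qquad P_jW_{s_j}=\sum_e\theta_e(s_j)P_j\eta_e.
\]
Denote $\mathsf S(\eta)=(\sum_j|P_j\eta|^2)^{1/2}$. By H\"older's inequality and the triangle inequality in $\ell^{2/r}$,
\[
\sum_j|P_jW_{s_j}|^2\le\sum_j\Big(\sum_e|P_j\eta_e|^r\Big)^{2/r}\le\Big(\sum_e\mathsf S(\eta_e)^r\Big)^{2/r}.
\]
We apply Burkholder's inequality $\|\mathsf S(\eta)\|_p\asymp\|\E_T\eta\|_p$ (see \cite{Bur}), which is an identity for $p=2$, first to $A^\pi(W)$ and then to each $\eta_e$. Together with the triangle inequality in $L^{p/r}$, this gives
\[
\|A^\pi(W)\|_p^r\le C\sum_e\|\mathsf S(\eta_e)\|_p^r\le C\Lambda^r.\qedhere
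\]
\end{proof}

\begin{defn}
For finite $I$, a \emph{network of order $r$} is a family of weights $w(u,v)\ge0$, $u<v$, such that
\begin{equation}
|f(s)-f(T)|^r\le\sum_{s\le u<v}w(u,v)|f(v)-f(u)|^r,\quad\text{for all }s\in I\text{ and all }f:I\to\mathbb R.\label{network}
\end{equation}
Thus each time has to be connected to $T$ through its own future. The \emph{cost} of the network is $\sum_{u<v}w(u,v)d(u,v)^r$. We define $\R_r$ by letting $\R_r^r$ be the infimum of the costs.

For any $I$, a \emph{test family of order $r$} is a finite family of pairs $(s_i,f_i)$, with $s_i\in I$, $f_i:I\to\mathbb R$ and $f_i(T)=0$, such that
\begin{equation}
\sum_{i:\,s_i\le u}|f_i(v)-f_i(u)|^r\le d(u,v)^r,\quad\text{for all }u<v.\label{test}
\end{equation}
Its \emph{value} is $(\sum_i|f_i(s_i)|^r)^{1/r}$. It is \emph{unrestricted} if (\ref{test}) holds with the sum taken over all $i$.
\end{defn}

\begin{lem}\label{dual}
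If $I$ is finite, $\R_r$ equals the supremum $V$ of the values of test families of order $r$.
\end{lem}

\begin{proof}
Summing (\ref{network}) over a test family gives $V\le\R_r$. Clearly $V>0$ and $\R_r<\infty$. For $s<T$ and $f$ with $f(s)=1$, $f(T)=0$, define a vector $g_{s,f}$, indexed by the pairs $u<v$, by
\[
g_{s,f}(u,v)=1_{\{s\le u\}}|f(v)-f(u)|^r/d(u,v)^r.
\]
Suppose that a convex combination $\sum_i\lambda_ig_{s_i,f_i}$ has largest coordinate $m$. Then the pairs $(s_i,(\lambda_i/m)^{1/r}f_i)$ form a test family of value $m^{-1/r}$. Hence the convex hull of the $g_{s,f}$ misses the open convex set $\{g:\max g<V^{-r}\}$. Separating these sets gives a probability vector $\nu$ with $\langle\nu,g_{s,f}\rangle\ge V^{-r}$ for all $s$ and $f$. Then $w=V^r\nu/d^r$ is a network of cost $V^r$.
\end{proof}

We next attach a process to a test family of value $V>0$. Discard the indices with $f_i(s_i)=0$. If $r=p$, choose a random index $\iota$ with probabilities $q_i=|f_i(s_i)|^p/V^p$, and put $\beta_i=q_i^{-1/p}1_{\{\iota=i\}}$. If $r=2<p$, put $\beta_i=(p-1)^{-1/2}$. Let $\epsilon_i$ be independent Rademacher variables, independent of $\beta=(\beta_i)$, and let $\gamma_i=\epsilon_i\beta_i$. Define
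\[
\F_u=\sigma(\beta;\ \epsilon_i,\ s_i\le u),\qquad X_u=\sum_{i:\,s_i\le u}\gamma_if_i(u),\qquad Y_u=\sum_i\gamma_if_i(u).
\]

\begin{lem}\label{proc}
The process $X$ satisfies (\ref{cond}) and $X_T=0$. If the family is unrestricted, $Y$ satisfies (\ref{kolm}). If $\pi$ contains all the $s_i$, then
\begin{equation}
\|A^\pi(X)\|_p\ge V/\sqrt p,\qquad\Big(\sum_i\gamma_i^2f_i(s_i)^2\Big)^{1/2}\ge V/\sqrt p\quad\text{a.s.}\label{large}
\end{equation}
If moreover $r=p$, then $|X_{s_\iota}|=|Y_{s_\iota}|=|A^\pi(X)|=V$ a.s.
\end{lem}

\begin{proof}
For real $x_i$ we have $\|\sum\gamma_ix_i\|_p\le(\sum|x_i|^r)^{1/r}$. This is an identity in the first case and Khintchine's inequality in the second. Since
\[
\xi_{u,v}=\sum_{i:\,s_i\le u}\gamma_i\big(f_i(v)-f_i(u)\big),
\]
the increment bounds follow from (\ref{test}). Telescoping gives $A^\pi(X)=-\sum_i\gamma_if_i(s_i)$. The remaining assertions follow from the definition of $\beta_i$, using $\|\cdot\|_p\ge\|\cdot\|_2$ in the second case.
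\end{proof}

Given test families with values $V_n\ge4^n$, $n\ge1$, construct the corresponding pairs $(X^n,Y^n)$ independently, and use the filtration generated by all their filtrations. As $\|X^n_u\|_p\le d(u,T)$, the series
\begin{equation}
X_u=\sum_{n\ge1}2^{-n}X_u^n\label{super}
\end{equation}
converges a.s.\ and in $L^p$, and its sum satisfies (\ref{cond}). If the families are unrestricted, $Y=\sum2^{-n}Y^n$ likewise satisfies (\ref{kolm}).

\begin{lem}\label{unb}
Suppose that $r=p$ and that $d$ is bounded. Then the process (\ref{super}) is a.s.\ unbounded on the countable set of all the times $s_i$. In the unrestricted case, so is $Y$.
\end{lem}

\begin{proof}
Let $\tau_n$ be the time $s_\iota$ of the $n$-th family. Reversing the signs of this family changes $X^n$ to $-X^n$, and leaves $\tau_n$ and the other summands unchanged. Hence $\mathbb P(|X_{\tau_n}|\ge2^n)\ge1/2$, and $X$ is unbounded with probability at least $1/2$. Each $X^n$ is bounded, so Kolmogorov's zero-one law applies. The proof for $Y$ is the same.
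\end{proof}

\begin{thm}\label{net}
For every finite time set and every positive function $d$,
\[
\R_p\le\D_p\le p'\R_p,\qquad\A_p\asymp\R_{p\wedge2},\qquad\A_2=\R_2.
\]
In particular, $\D_p\asymp\A_p$ for $1<p\le2$.
\end{thm}

\begin{proof}
The lower bounds follow from Lemmas \ref{dual} and \ref{proc}. Let $w$ be a network of order $r$. By (\ref{network}) and the Hahn--Banach theorem, there are numbers $\theta_{u,v}(s)$, vanishing unless $s\le u$, such that $\sum_{u<v}|\theta_{u,v}(s)|^{r'}\le1$ and
\[
f(s)-f(T)=\sum_{u<v}\theta_{u,v}(s)w(u,v)^{1/r}\big(f(v)-f(u)\big),\quad\text{for all }f.
\]
Take $f(u)=\E_sX_u$. This represents $W_s=X_s-\E_sX_T$ as in Lemma \ref{basic}, with $\eta_{u,v}=w(u,v)^{1/r}\xi_{u,v}$. Here $\Lambda^r$ is at most the cost of $w$, and $A^I(W)=A^I(X)$. The upper bounds follow.
\end{proof}

\begin{rem*}
Chaining forward in time and then applying Doob's inequality is the method of F. Merlev\`ede and M. Peligrad in \cite{MP}, Proposition 2, and of X. Liu in \cite{Liu}, Lemma 1.1 (see also \cite{LX}). Both use the dyadic network. Dyadic bounds which control the compensator were obtained by M. Peligrad and S. Utev \cite{PU} for stationary sequences, and in \cite{MPU} without stationarity. The projections $P_j$ are a standard tool in that literature. Theorem \ref{net} shows that, for $p\le2$, the two kinds of estimates are equivalent for every control. Lemma \ref{dual} is a separation argument of Pietsch type; for its unconditional counterpart, compare \cite{Tal} and Remark 1.1 of \cite{Bed06}.
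\end{rem*}

\section{An upper estimate by majorizing measures}

\begin{defn}
Let $(K,d)$ be a metric space of diameter $0<D<\infty$, with closed balls $B(t,\varepsilon)$. For a Borel probability measure $\mu$ on $K$, put
\[
\sigma_\mu(t)=\int_0^D\mu\big(B(t,\varepsilon)\big)^{-1/r}d\varepsilon,\qquad\bar\sigma_\mu=\sup_{t\in K}\sigma_\mu(t),\qquad\M_r(K)=\inf_\mu\bar\sigma_\mu.
\]
The measure $\mu$ is \emph{majorizing} if $\bar\sigma_\mu<\infty$.
\end{defn}

We shall use the notation
\[
\rho_j=10^{-j}D,\qquad a_j(t)=\rho_j\,\mu\big(B(t,\rho_j)\big)^{-1/r},\qquad U^\delta=\{t:d(t,U)\le\delta\}.
\]
Splitting the integral at the points $\rho_j$ gives
\begin{equation}
\frac9{10}\sum_{j\ge0}a_j(t)\le\sigma_\mu(t)\le9\sum_{j\ge1}a_j(t).\label{disc}
\end{equation}
The following reduction to finite sets is standard.

\begin{lem}\label{finite}
1) If $F\subseteq K$ is finite, then $\M_r(F)\le2\M_r(K)$.

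2) Let $K$ be compact with $\M_r(K)=\infty$, and let $F_n$ be finite $1/n$-dense subsets of diameter $D$. Then $\M_r(F_n)\to\infty$.
\end{lem}

\begin{proof}
1) A Borel nearest point map $K\to F$ sends $B(t,\varepsilon)$ into $B(t,2\varepsilon)$ for $t\in F$. Use the image of $\mu$ under this map.

2) Otherwise, along a subsequence, there are measures $\mu_n$ on $F_n$ with $\bar\sigma_{\mu_n}\le L$ which converge weakly to some $\mu$. Given $t\in K$, choose $t_n\in F_n$ tending to $t$. Then $\mu(B(t,2\varepsilon))\ge\limsup\mu_n(B(t_n,\varepsilon))$. Fatou's lemma yields $\sigma_\mu(t)\le2L$, a contradiction.
\end{proof}

\begin{lem}\label{pack}
For each $j\ge1$, let $\mathcal U_j$ be a finite family of closed sets such that no point lies in more than three of the sets $U^{\rho_j}$, $U\in\mathcal U_j$. Then
\[
\sum_{j\ge1}\sum_{U\in\mathcal U_j}\rho_j\,\mu(U)^{1/r'}\le C\bar\sigma_\mu.
\]
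\end{lem}

\begin{proof}
Fix $U\in\mathcal U_j$ with $\mu(U)>0$. Let $U_0=U$, $U_i=U^{\rho_{j+1}+\dots+\rho_{j+i}}$ and $m_i=\mu(U_i)$. All these sets lie in $U^{\rho_j}$. Put $H=20^{r'}$. As $m_i\le1$, there is a first $i\ge0$ with $m_{i+1}\le Hm_i$, and for it $m_i\ge H^im_0$. If $t\in U_i$, then $B(t,\rho_{j+i+1})\subseteq U_{i+1}$. Therefore,
\[
\int_{U^{\rho_j}}a_{j+i+1}\,d\mu\ge\rho_{j+i+1}m_im_{i+1}^{-1/r}\ge\frac{2^i}{10H^{1/r}}\,\rho_jm_0^{1/r'}.
\]
It follows that
\[
\rho_j\mu(U)^{1/r'}\le C\sum_{i\ge0}2^{-i}\int_{U^{\rho_j}}a_{j+i+1}\,d\mu.
\]
Sum over $U$ and $j$, and use the bounded overlap and (\ref{disc}).
\end{proof}

\begin{prop}\label{upper}
If $d$ is any metric on a finite time set $I$, then $\R_r\le C\M_r(I)$.
\end{prop}

\begin{proof}
Let $\mu$ be a majorizing measure on $I$. Choose $J$ such that $4\rho_J$ is less than every positive distance. For $1\le j\le J$, go through the points of $I$ in decreasing order of $\mu(B(\cdot,\rho_j))$, and keep a point if it is farther than $4\rho_j$ from those already kept. This gives a set $N_j$, with $N_J=I$, and a map $\phi_j:I\to N_j$ such that
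\[
d(t,\phi_j(t))\le4\rho_j,\qquad a_j(\phi_j(t))\le a_j(t).
\]
Let $x_J(t)=t$ and $x_j(t)=\phi_j(x_{j+1}(t))$. Then $d(t,x_j(t))<5\rho_j$, so that $B(t,\rho_{j+1})\subseteq B(x_{j+1}(t),\rho_j)$ for $j<J$. Hence $a_j(x_j(t))\le10a_{j+1}(t)$, and this also holds for $j=J$. By (\ref{disc}),
\begin{equation}
\sum_{j=1}^Ja_j(x_j(t))\le12\bar\sigma_\mu.\label{branch}
\end{equation}

Let $b_j(t)$ be the latest time $u$ with $x_j(u)=x_j(t)$, and let $b_0(t)=T$. Then
\[
t=b_J(t)\le\dots\le b_1(t)\le b_0(t)=T,\qquad d(b_j(t),b_{j-1}(t))\le10\rho_{j-1}.
\]
The pair $(b_j(t),b_{j-1}(t))$ depends only on $j$ and $x=x_j(t)$. For each such $(j,x)$, add the weight $(12\bar\sigma_\mu/a_j(x))^{r-1}$ to this pair, unless its two times coincide. By H\"older's inequality and (\ref{branch}),
\[
|f(t)-f(T)|^r\le\sum_{j=1}^J\Big(\frac{12\bar\sigma_\mu}{a_j(x_j(t))}\Big)^{r-1}\big|f(b_j(t))-f(b_{j-1}(t))\big|^r,
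\]
so these weights form a network. Its cost is at most
\[
C\bar\sigma_\mu^{r-1}\sum_j\sum_{x\in N_j}\rho_j\,\mu\big(B(x,\rho_j)\big)^{1/r'}.
\]
The balls $B(x,2\rho_j)$, $x\in N_j$, are disjoint. By Lemma \ref{pack}, the cost is at most $C\bar\sigma_\mu^r$.
\end{proof}

Theorem \ref{net}, Proposition \ref{upper}, Lemma \ref{finite} and monotone convergence now give the following inequality.

\begin{thm}\label{maxi}
Let $d$ be a metric on the time set $I$, let $K$ be a bounded metric space containing $(I,d)$, and let $X$ satisfy (\ref{cond}). Then, for every countable $S\subseteq I$ and every partition $\pi$,
\[
\Big\|\sup_{t\in S}|X_t-\E_tX_T|\Big\|_p\le C\M_p(K),\qquad\|A^\pi(X)\|_p\le C\M_{p\wedge2}(K).
\]
In particular, $\|\sup_{t\in S}|X_t|\|_q\le\frac q{q-1}\|X_T\|_q+C\M_p(K)$ for $1<q\le p$.
\end{thm}

\begin{rem*}
For a constant filtration, the first estimate is the $L^p$ case of the bound of M. Talagrand \cite{Tal} and W. Bednorz \cite{Bed06} under (\ref{kolm}), and our proof is modelled on their chaining arguments. The additional requirement here is that a chain never visits a time before its starting point. Example \ref{grid} shows that a maximal inequality under (\ref{kolm}) need not survive this requirement.
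\end{rem*}

\section{Necessity of majorizing measures}

Under an unconditional increment bound, a majorizing measure is in general not necessary for boundedness; see M. Talagrand \cite{Tal}, where the optimal necessary and the optimal sufficient conditions differ. W. Bednorz \cite{Bed10} proved necessity when $d^a$ is a metric for some $a>1$. We shall see that, for conditional increments, the freedom to choose the order of time replaces every geometric assumption.

\begin{defn}
A \emph{separated system} is a family of balls $B_\alpha=B(x_\alpha,\rho_\alpha)$ in which each radius equals $\rho_j$ for some $j\ge1$, called the \emph{level} of $\alpha$, and distinct centres of level $j$ are more than $10\rho_j$ apart. We write $kB_\alpha=B(x_\alpha,k\rho_\alpha)$. Given a measure $\mu$, the \emph{size} of $\alpha$ is $\lambda_\alpha=\rho_\alpha\mu(B_\alpha)^{1/r'}$.
\end{defn}

\begin{lem}\label{balls}
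Let $F$ be a finite metric space of diameter $D$, with a distinguished point $T$. There are a probability measure $\mu$ of full support on $F$ and a finite separated system with centres in $F$ such that
\[
T\notin3B_\alpha,\qquad\mu(10B_\alpha)\le20^r\mu(B_\alpha),\qquad\sum_\alpha\lambda_\alpha\ge C^{-1}\M_r(F)-D.
\]
\end{lem}

\begin{proof}
We first find $\mu$ with $\int\sigma_\mu d\mu\ge\M_r(F)$. This step goes back to X. Fernique (see \cite{Bed13}), and the argument below is close to one in \cite{MN}. The function $g_t(\mu)=1/\sigma_\mu(t)$ is continuous on the simplex of probability measures, and it vanishes exactly when $\mu(\{t\})=0$. Every $\mu$ therefore belongs to the closed set $\{g_t=\max_sg_s\}$ for some $t$ in its support. By the Knaster--Kuratowski--Mazurkiewicz lemma, these closed sets have a common point $\mu$. It has full support, and $\sigma_\mu$ is a finite constant, necessarily at least $\M_r(F)$.

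Let $G_j=\{t\in F:\mu(B(t,10\rho_j))\le20^r\mu(B(t,\rho_j))\}$. We have $a_{j-1}\le a_j/2$ off $G_j$, and $a_{j-1}\le10a_j$ everywhere. Summing over $j\ge1$ gives $\sum_{j\ge0}a_j\le20\sum_{j\ge1}a_j1_{G_j}$. By (\ref{disc}),
\[
\M_r(F)\le180\sum_{j\ge1}\int_{G_j}a_j\,d\mu.
\]
Go through $G_j$ in decreasing order of $a_j$, and keep a point if it is farther than $10\rho_j$ from those already kept. The kept points are the centres of level $j$. Each $t\in G_j$ lies within $10\rho_j$ of such a centre $x_\alpha$ with $a_j(t)\le a_j(x_\alpha)$. Summing over the $\alpha$ of level $j$, we get
\[
\int_{G_j}a_j\,d\mu\le\sum_\alpha\mu(10B_\alpha)a_j(x_\alpha)\le20^r\sum_\alpha\lambda_\alpha.
\]
Keep finitely many levels which carry half of the total size. Finally, remove the balls with $T\in3B_\alpha$. There is at most one of each level, so their sizes add up to less than $D$.
\end{proof}

When $F$ lies in a larger metric space, we regard the $B_\alpha$ as balls of that space.

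\begin{lem}\label{cutoff}
Let $d$ be a metric on a time set $I\supseteq F$, and take any subfamily of the balls in Lemma \ref{balls}. Let $g_\alpha:I\to[0,\rho_\alpha]$ be equal to $\rho_\alpha$ on $B_\alpha$ and to $0$ off $2B_\alpha$. Suppose that, for all $u<v$,
\begin{equation}
\sum_{\alpha:\ \rho_\alpha>d(u,v),\ B_\alpha\cap[0,u]\ne\emptyset}|g_\alpha(v)-g_\alpha(u)|\le4d(u,v).\label{coarse}
\end{equation}
Then there is a test family $(s,f_s)_{s\in F}$ on $I$ of value at least $\frac17\sum_\alpha\lambda_\alpha$. It is unrestricted if (\ref{coarse}) holds without the condition $B_\alpha\cap[0,u]\ne\emptyset$.
\end{lem}

\begin{proof}
Put
\[
f_s=\frac17\,\mu(\{s\})^{1/r}\sum_\alpha\frac{1_{B_\alpha}(s)}{\mu(B_\alpha)^{1/r}}\,g_\alpha.
\]
Then $f_s(T)=0$. By the triangle inequality in $L^r(\mu)$,
\[
\Big(\sum_{s\le u}|f_s(v)-f_s(u)|^r\Big)^{1/r}\le\frac17\sum_{\alpha:\ B_\alpha\cap[0,u]\ne\emptyset}|g_\alpha(v)-g_\alpha(u)|.
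\]
Each level has at most two non-zero terms in the last sum. The terms with $\rho_\alpha\le d(u,v)$ thus add up to at most $\frac{20}9d(u,v)$, and (\ref{coarse}) gives (\ref{test}). The value is the $L^r(\mu)$ norm of $\frac17\sum_\alpha\rho_\alpha\mu(B_\alpha)^{-1/r}1_{B_\alpha}$. It is at least the integral of this function, which is $\frac17\sum_\alpha\lambda_\alpha$.
\end{proof}

The single function $d(\cdot,T)$, paired with a point farthest from $T$, is an unrestricted test family of value at least $D/2$. This allows us to absorb the term $-D$ in Lemma \ref{balls}.

The difficulty in (\ref{coarse}) is that Lipschitz cut-offs contribute $d(u,v)$ at every level. We avoid it by cutting sharply, and by placing the surroundings of each ball in the past of that ball.

\begin{lem}\label{moat}
Let $\{B_\alpha\}$ be a separated system in a countable metric space, and let $T$ be a point outside all the $3B_\alpha$. There are sets $E_\alpha$ with $B_\alpha\subseteq E_\alpha\subseteq2B_\alpha$, and a linear order with last element $T$, such that every point of $3B_\alpha\setminus E_\alpha$ precedes every point of $B_\alpha$.
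\end{lem}

\begin{proof}
Call two points $l$-equivalent if they are equal or are joined by a finite chain of intersecting balls $3B_\alpha$ of levels at least $l$. We claim that the $l$-classes have diameter at most $8\rho_l$. Since chains are finite, we may assume that there are finitely many levels, and use downward induction on $l$. The $(l+1)$-classes have diameter less than $\rho_l$, while two balls $3B_\alpha$ of level $l$ are more than $4\rho_l$ apart. So no $(l+1)$-class meets two of these balls. An $l$-class is then either an $(l+1)$-class, or the union of the $(l+1)$-classes which meet a single $3B_\alpha$ of level $l$. Its diameter is at most $6\rho_l+2\rho_l$, as claimed.

For $\alpha$ of level $j$, let $E_\alpha$ be the union of the $(j+1)$-classes which meet $B_\alpha$. By the claim, $E_\alpha\subseteq2B_\alpha$. Let $\chi_j$ be the indicator of the union of the $E_\alpha$ of level $j$. It is constant on $(j+1)$-classes, hence on each $3B_\beta$ of level greater than $j$.

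Order the points $u$ lexicographically according to $(\chi_1(u),\chi_2(u),\dots)$, breaking ties arbitrarily. Let $\alpha$ have level $j$, let $s\in B_\alpha$, and let $v\in3B_\alpha\setminus E_\alpha$. Then $\chi_i(v)=\chi_i(s)$ for $i<j$, while $\chi_j(v)=0$ and $\chi_j(s)=1$. Hence $v$ precedes $s$. Moving $T$ to the end preserves this property, because $T$ lies in no $3B_\alpha$.
\end{proof}

Any countable linearly ordered set with a last element is order isomorphic to a subset of $[0,T]$ containing $T$, and so may serve as a time set. In the order of Lemma \ref{moat}, the functions $g_\alpha=\rho_\alpha1_{E_\alpha}$ satisfy (\ref{coarse}) with left side zero. Indeed, suppose that $s\le u<v$ for some $s\in B_\alpha$, and that $g_\alpha(u)\ne g_\alpha(v)$. One of $u,v$ lies in $E_\alpha\subseteq2B_\alpha$. The other is outside $E_\alpha$ and does not precede $s$, so it is outside $3B_\alpha$. Thus $d(u,v)>\rho_\alpha$.

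\begin{thm}\label{order}
Let $1<p<\infty$.

1) For every finite metric space $F$,
\[
\max\D_p\asymp\M_p(F),\qquad\max\A_p\asymp\M_{p\wedge2}(F),
\]
where the maxima are taken over all linear orders of $F$.

2) A compact metric space $K$ satisfies $\M_p(K)<\infty$ if and only if, for every countable $I\subseteq K$ and every linear order of $I$ with a last element, all processes on $I$ satisfying (\ref{cond}) are a.s.\ bounded.
\end{thm}

\begin{proof}
1) By Lemmas \ref{balls}, \ref{cutoff} and \ref{moat} and the observations following them, some order admits a test family of value at least $C^{-1}\M_r(F)$. Combine this with Lemma \ref{dual}, Theorem \ref{net} and Proposition \ref{upper}.

2) If $\M_p(K)<\infty$, boundedness follows from Theorem \ref{maxi}, since the martingale $\E_tX_T$ is a.s.\ bounded on $I$.

Suppose that $\M_p(K)=\infty$, and take $r=p$. Fix two points at distance $D$, and call one of them $T$. By Lemmas \ref{finite} and \ref{balls}, finite subsets containing these two points carry separated systems of arbitrarily large total size. By compactness, the total size of any fixed level is bounded independently of the subset. We can therefore choose inductively finite sets $F_n$, with their measures and systems, and discard the first levels of each system, in such a way that the $n$-th system has total size at least $7\cdot4^n$ and all its levels exceed those of the previous systems.

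The union of these systems is a separated system in $I=\bigcup_nF_n$. Order $I$ by Lemma \ref{moat}. Applied to each $F_n$, Lemma \ref{cutoff} gives a test family on $I$ of value at least $4^n$. Lemma \ref{unb} then gives an a.s.\ unbounded process.
\end{proof}

\begin{example}\label{grid}
For a finite time set, let $\K_p$ be the supremum of $\|\max_t|X_t-X_T|\|_p$ over the processes satisfying (\ref{kolm}). Using a constant filtration, we see that $\K_p\le\D_p$. We show that there is no reverse inequality for $p=2$, and that the order cannot be ignored in Theorem \ref{order}.

Let $F=\{1,\dots,n\}^2$, $n\ge2$, with the $\ell^\infty$ distance. Effective resistances in a square grid of side at most $n$ are $O(\log n)$ (see \cite{CRRST}). This means that, on such a square,
\[
\max_{x,y}|f(x)-f(y)|^2\le C\log n\sum_{d(u,v)=1}|f(u)-f(v)|^2.
\]
Hence $\K_2\le Cn\sqrt{\log n}$ in every order. Now order $F$ by increasing $\min(x_1,x_2)$. Each point other than $T=(n,n)$ is at distance $1$ from a square which contains $T$ and lies in the future of that point. The weights $C\log n$ on the pairs at distance $1$ thus form a network, and $\D_2\le Cn\sqrt{\log n}$ in this order.

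On the other hand, for any $\mu$, the average of $\mu(B(t,\varepsilon))$ over $t\in F$ is at most $(2\varepsilon+1)^2/n^2$. By Jensen's inequality, $\M_2(F)\ge\frac12n\log n$. So, in the order given by Theorem \ref{order},
\[
\D_2\ge C^{-1}n\log n\ge C^{-1}\sqrt{\log n}\,\K_2.
\]
\end{example}

We now turn to controls for which the order need not be changed.

\begin{defn}
A metric on a subset of $\mathbb R$ is \emph{monotone} if $d(u,v)\le d(s,t)$ whenever $s\le u\le v\le t$.
\end{defn}

\begin{lem}\label{mono}
Let $d$ be a continuous monotone metric on $[0,T]$, and let $F$ be a finite time set. There is an unrestricted test family $(s,f_s)_{s\in F}$ on $[0,T]$ of value at least $C^{-1}\M_r(F)$.
\end{lem}

\begin{proof}
Let $\bar u$ be the point of $[0,T]$ nearest to $u$. The formula $d(\bar u,\bar v)+|(u-\bar u)-(v-\bar v)|$ extends $d$ to a continuous monotone metric on $\mathbb R$, whose balls are compact intervals. Take the system of Lemma \ref{balls}. We build cut-offs which vary only on thin sets, and then discard the smaller balls which touch these sets.

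\emph{Step 1.} Fix $\alpha$, and write $\rho=\rho_\alpha$ and $B_\alpha=[a,b]$. Choose $a'<a$ and $b'>b$ with $d(a',a)=d(b,b')=\rho$, so that $[a',b']\subseteq2B_\alpha$. By continuity and the triangle inequality, any interval $[y,z]$ contains two subintervals $[y,y']$ and $[z',z]$ with $y'\le z'$, each of $d$-diameter $d(y,z)/2$. Starting from $[b,b']$ and iterating, we obtain in generation $n$ a family of $2^n$ non-overlapping intervals of $d$-diameter $2^{-n}\rho$. The limiting compact set carries an atomless measure $\kappa^+$ which gives mass $2^{-n}\rho$ to each interval of generation $n$.

If $d(u,v)<2^{-n}\rho$, then by monotonicity $[u,v]$ contains no interval of generation $n$, so it overlaps at most two of them. Taking the largest such $n$ gives $\kappa^+([u,v])\le4d(u,v)$. This bound is trivial when $d(u,v)\ge\rho$. Construct $\kappa^-$ on $[a',a]$ in the same way, and put
\[
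g_\alpha(u)=\kappa^-((-\infty,u])-\kappa^+((-\infty,u]).
\]
Then $0\le g_\alpha\le\rho$, $g_\alpha=\rho$ on $B_\alpha$, $g_\alpha=0$ off $2B_\alpha$, and $|g_\alpha(v)-g_\alpha(u)|\le4d(u,v)$. Let $Z_\alpha\subseteq2B_\alpha$ be the union of the supports of $\kappa^\pm$. If $[u,v]$ misses $Z_\alpha$, then $g_\alpha(u)=g_\alpha(v)$.

\emph{Step 2.} Let $\alpha$ have level $j$. Say that $\alpha$ \emph{blocks} $\beta$ if $\beta$ has a level $j+i$ with $i\ge1$ and $3B_\beta$ meets $Z_\alpha$. Using the generation $n$ with $10^i\le2^n<2\cdot10^i$, we cover $Z_\alpha$ by at most $4\cdot10^i$ sets of diameter at most $\rho_{j+i}$. Each of them meets at most one $3B_\beta$ of level $j+i$. The blocked balls $B_\beta$ of this level are disjoint and lie in $10B_\alpha$. By H\"older's inequality, their total size is at most
\[
\rho_{j+i}(4\cdot10^i)^{1/r}\mu(10B_\alpha)^{1/r'}\le C10^{-i/r'}\lambda_\alpha.
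\]
Summing over $i$, we see that the balls blocked by $\alpha$ have total size at most $C\lambda_\alpha$. Go through the levels in increasing order, and retain a ball unless it is blocked by a retained one. The retained balls carry at least the fraction $1/(1+C)$ of the total size.

\emph{Step 3.} Fix $u<v$. Suppose that $\rho_\alpha>d(u,v)$ and $g_\alpha(u)\ne g_\alpha(v)$. Then $[u,v]$ meets $Z_\alpha$, and therefore $[u,v]\subseteq3B_\alpha$. Two such indices cannot have the same level, and if their levels differ, one blocks the other. So at most one of them is retained. For the retained balls, (\ref{coarse}) thus holds in its unrestricted form, and Lemma \ref{cutoff} completes the proof.
\end{proof}

\begin{thm}\label{natural}
For every monotone metric on a finite time set $I$, in its given order,
\[
\K_p\asymp\D_p\asymp\M_p(I),\qquad\A_p\asymp\M_{p\wedge2}(I).
\]
\end{thm}

\begin{proof}
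After relabelling the times, we may assume that $0\in I$. For $a\in I$, the function $h_a(u)=d(a,u)1_{\{u\ge a\}}$ is non-decreasing and $1$-Lipschitz on $(I,d)$. Extend it to $[0,T]$ by linear interpolation. Then $\max_a|h_a(u)-h_a(v)|$ is a continuous monotone metric extending $d$. The lower bounds follow from Lemmas \ref{mono} and \ref{proc}, and the upper bounds from Theorem \ref{maxi}.
\end{proof}

\begin{rem*}
For $p=2$ and $d(s,t)=|t-s|^{1/2}$, the functional $\M_2$ is the one which governs the a.e.\ convergence of orthogonal series, by the work of A. Paszkiewicz \cite{Pas} and W. Bednorz \cite{Bed13}. The relation $\K_2\asymp\M_2$ is known in that case \cite{Bed10}. Theorem \ref{natural} does not require any higher power of $d$ to be a metric.
\end{rem*}

\section{Up-crossing numbers and decomposition in continuous time}

In this section $I=[0,T]$, $d$ is a continuous monotone metric, $\M_r=\M_r([0,T])$, and partitions contain $0$.

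Let $\pi_0=\{0,T\}$. For $j\ge1$, choose a partition $\pi_j=\{0=u_0<\dots<u_m=T\}$ with $d(u_{i-1},u_i)=\rho_j$ for $1\le i<m$ and $d(u_{m-1},u_m)\le\rho_j$. It exists by uniform continuity. Its \emph{cells} are $[0,u_1],(u_1,u_2],\dots,(u_{m-1},T]$. Let $b_j(s)$ be the right end point of the cell containing $s$, and put
\[
X_s^{(j)}=\E_sX_{b_j(s)}.
\]
This process is a martingale on each cell.

\begin{lem}\label{approx}
Suppose that $\M_r<\infty$. There are numbers $\delta_n\to0$ such that, for all $X$ satisfying (\ref{cond}) and all countable $S\subseteq[0,T]$,
\[
\Big\|\sup_{s\in S}|X_s-X_s^{(n)}|\Big\|_p\le\delta_n.
\]
If $r\le2$, they can be chosen so that also $\|A^\pi(X-X^{(n)})\|_p\le\delta_n$ for all $\pi$.
\end{lem}

\begin{proof}
Let $\mu$ be a majorizing measure. Let $\mathcal Q_j$ consist of the non-empty intersections of a cell of $\pi_j$ with a cell of $\pi_{j-1}$. On $Q\in\mathcal Q_j$, the functions $b_j$ and $b_{j-1}$ are constant, and by monotonicity their values are at distance at most $\rho_{j-1}$. Hence
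\[
X^{(j)}_s-X^{(j-1)}_s=\E_s\zeta_Q\quad\text{for }s\in Q,\qquad\|\zeta_Q\|_p\le\rho_{j-1},
\]
where $\zeta_Q$ is $0$ or, up to sign, the conditional increment between these two values.

Put $U_Q=Q^{\rho_{j+1}}$ and $\ell_Q=\rho_j\mu(U_Q)^{-1/r}/(12\bar\sigma_\mu)$. For $s\in Q$ we have $12\bar\sigma_\mu\ell_Q\le10a_{j+1}(s)$. By (\ref{disc}), $\sum_j\sum_{Q\in\mathcal Q_j}\ell_Q1_Q\le1$. For $k>n$, the process $W=X^{(k)}-X^{(n)}$ therefore has the form required in Lemma \ref{basic}, with
\[
\theta_Q=\ell_Q^{1/r'}1_Q,\qquad\eta_Q=\ell_Q^{-1/r'}\zeta_Q,\qquad Q\in\mathcal Q_j,\quad n<j\le k.
\]
Moreover,
\begin{equation}
\Lambda^r\le C\bar\sigma_\mu^{r-1}\sum_{j>n}\sum_{Q\in\mathcal Q_j}\rho_j\,\mu(U_Q)^{1/r'}.\label{tail}
\end{equation}
A ball of radius $3\rho_{j+1}$ is an interval of $d$-diameter less than $\rho_j$. It contains at most one interior point of each of $\pi_j$ and $\pi_{j-1}$, so it meets at most three members of $\mathcal Q_j$. Thus Lemma \ref{pack} applies to $\mathcal U_{j+1}=\{U_Q:Q\in\mathcal Q_j\}$, and the right side of (\ref{tail}) is the tail of a convergent series.

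Apply Lemma \ref{basic} on a fixed partition and let $k\to\infty$, noting that $\|X_s^{(k)}-X_s\|_p\le\rho_k$. Monotone convergence extends the maximal estimate to $S$.
\end{proof}

\begin{thm}\label{up}
Let $1<p<\infty$, and let $d$ be a continuous monotone metric on $[0,T]$. The following are equivalent, where $X$ ranges over all processes satisfying (\ref{cond}) and $S$ over all countable subsets of $[0,T]$.

1) $\M_p<\infty$.

2) For some $L<\infty$, inequality (\ref{doob}) holds for every $X$ on every $S$.

3) Every $X$ is a.s.\ bounded on every $S$.

4) Every $X$ has a.s.\ finitely many up-crossings of every interval $[a,b]$, $a<b$, on every $S$.

If $\M_p=\infty$, then 3) and 4) already fail for processes satisfying (\ref{kolm}).
\end{thm}

\begin{proof}
By Theorem \ref{maxi}, 1) implies 2). Applying 2) to $X_t-\E_tX_T$ gives 3). Under 1), Lemma \ref{approx} shows that a subsequence of $X^{(n)}$ converges to $X$ uniformly on $S$, a.s. By Doob's up-crossing inequality on each cell, $X^{(n)}$ has a.s.\ finitely many up-crossings of any interval. Once the uniform distance is below $(b-a)/3$, each up-crossing of $[a,b]$ by $X$ is an up-crossing of its middle third by $X^{(n)}$. This proves 4).

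Suppose that $\M_p=\infty$. Lemmas \ref{finite}, \ref{mono} and \ref{unb} give a process $Y$ which satisfies (\ref{kolm}) and is a.s.\ unbounded on some countable $S$. With a constant filtration it satisfies (\ref{cond}), so 3) fails.

For almost every $\omega$, there is a monotone sequence $t_k\in S$ with $|Y_{t_{k+1}}|\ge|Y_{t_k}|+1$. By H. Weyl's theorem, if real numbers $y_k$ are mutually at least $1$ apart, then $\lambda y_k$ is equidistributed modulo $2\pi$ for almost every $\lambda$. By Fubini's theorem, there is thus a deterministic $\lambda\in(0,1]$ such that $\sin(\lambda Y)$ has a.s.\ infinitely many up-crossings of $[-1/2,1/2]$ on $S$. This process also satisfies (\ref{kolm}), so 4) fails.
\end{proof}

The basic examples in \cite{Liu} are martingales and processes which are continuous by Kolmogorov's criterion. The next theorem says when (\ref{cond}) forces a splitting into a martingale and a continuous part.

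\begin{thm}\label{dec}
Let $1<p<\infty$, and let $d$ be a continuous monotone metric on $[0,T]$. The following are equivalent.

1) $\M_{p\wedge2}<\infty$.

2) For every $X$ satisfying (\ref{cond}), $A^\pi(X)$ converges in $L^p$ as the mesh of $\pi$ tends to $0$.

3) Every $X$ satisfying (\ref{cond}) is a modification of $M+A$, where $M$ is a martingale and $A$ is a continuous adapted process, both for the given filtration.

In this case one can take $A_0=0$ and $\|\sup_t|A_t|\|_p\le C\M_{p\wedge2}$.
\end{thm}

\begin{proof}
Let $r=p\wedge2$, and assume 1). With the points $u_i$ of $\pi_j$, define
\[
A_t^{(j)}=\sum_{1\le i<m,\ u_i<t}\xi_{u_i,u_{i+1}}.
\]
This process is adapted and constant on each cell, and $X^{(j)}-A^{(j)}$ is a martingale by telescoping. For $\pi\supseteq\pi_j$ we have $A^\pi(X^{(j)})=A_T^{(j)}$. Lemma \ref{approx} then gives $\|A^\pi(X)-A_T^{(j)}\|_p\le\delta_j$.

Inserting a point $u$ between consecutive points $s<t$ of a partition changes $A^\pi(X)$ by $\xi_{u,t}-\E_s\xi_{u,t}$, whose norm is at most $2d(s,t)$. For fixed $j$, it follows that $A^{\pi\cup\pi_j}(X)-A^\pi(X)\to0$ in $L^p$ as the mesh tends to $0$. Hence $A^\pi(X)$ has a limit $Z$ in $L^p$, and $\|Z-A^{(j)}_T\|_p\le\delta_j$. This proves 2).

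Put $M_t=\E_t(X_T-Z)$. Since $A_t^{(j)}=X_t^{(j)}-\E_t(X_T-A_T^{(j)})$, Lemma \ref{approx} and Doob's inequality give, for every countable $S$,
\[
\Big\|\sup_{t\in S}|A_t^{(j)}-(X_t-M_t)|\Big\|_p\le(1+p')\delta_j.
\]
The supremum of $|A^{(j)}-A^{(k)}|$ over $[0,T]$ is attained on $\pi_j\cup\pi_k$. So a subsequence of $A^{(j)}$ converges a.s., uniformly on $[0,T]$, to a modification $A$ of $X-M$, with $A_0=0$. The limit is left continuous with right limits, and it is continuous off the countable set $\bigcup_j\pi_j$. At a fixed time, the jump of $A^{(j)}$ has $L^p$ norm at most $\rho_j$, so the jump of $A$ vanishes a.s. Thus $A$ is a.s.\ continuous, which proves 3). The bound on $A$ follows from $A_t=X_t-\E_tX_T+\E_tZ$, Theorem \ref{maxi} and $\M_p\le\M_r$.

Now suppose that $\M_r=\infty$. By Lemmas \ref{finite} and \ref{mono}, there are test families $(s,f_s^n)_{s\in F_n}$ of order $r$ and value at least $4^n$. We may assume that $0\notin F_n$, because deleting one index lowers the value by at most $d(0,T)$. Let $X$ be the process (\ref{super}). The variables $A^\pi(X^n)$ are independent and centred. By (\ref{large}),
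\[
\|A^\pi(X)\|_p\ge2^{-n}\|A^\pi(X^n)\|_p\ge2^n/\sqrt p,\quad\text{for all }\pi\supseteq F_n.
\]
So 2) fails.

Let $J_s=X_s-\E(X_s|\F_{s-})$ for $s>0$. The random vector $(J_s)_{s\in F_n}$ is the sum of the symmetric vector $2^{-n}(\gamma_s^nf_s^n(s))_{s\in F_n}$ and an independent vector. By (\ref{large}),
\begin{equation}
\mathbb P\Big(\sum_{s\in F_n}J_s^2\ge4^n/p\Big)\ge\frac12.\label{jumps}
\end{equation}
Suppose that $X=M+A$ as in 3). Then $A_s$ is $\F_{s-}$-measurable up to null sets, so $J_s=M_s-\E(M_s|\F_{s-})$. The $J_s$, $s\in F_n$, are thus among the differences of a finite martingale closed by $M_T$. Burkholder's weak type inequality for the square function \cite{Bur} gives
\[
\mathbb P\Big(\sum_{s\in F_n}J_s^2\ge\lambda^2\Big)\le\frac3\lambda\,\E|M_T|,\quad\text{for all }\lambda>0.
\]
For large $n$ this contradicts (\ref{jumps}), so 3) fails.
\end{proof}

\begin{example}
Let $d(s,t)=\omega(|t-s|)$, where $\omega$ is continuous, strictly increasing and subadditive, with $\omega(0)=0$. Normalized Lebesgue measure gives mass at least $\omega^{-1}(\varepsilon)/T$ to each ball of radius $\varepsilon\le\omega(T)$. For any $\mu$, the average of $\mu(B(t,\varepsilon))$ over $t$ is at most $2\omega^{-1}(\varepsilon)/T$. By Jensen's inequality and Fubini's theorem,
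\[
\M_r\asymp\int_0^T(T/t)^{1/r}d\omega(t)=\omega(T)+\frac{T^{1/r}}r\int_0^T\frac{\omega(t)}{t^{1+1/r}}\,dt.
\]
In this translation invariant case the sufficient conditions are the continuous analogues of those in \cite{MP} and \cite{PU}. The sharpness of such integral tests under (\ref{kolm}) goes back to M. Hahn and M. Klass \cite{HK}.

For $\omega(t)=At^h$, $0<h\le1$, Theorem \ref{up} gives exactly the range $ph>1$ of \cite{Liu}, where finiteness of up-crossing numbers was obtained under (\ref{kolm}) only. Theorem \ref{dec} gives the range $h>\max(1/p,1/2)$. For $p\ge2$ and $h>1/2$, the existence of the decomposition is a known consequence of K. L\^e's stochastic sewing lemma; see \cite{Le}, Theorem 3.3. In the remaining range $1/p<h\le1/2$, Doob's inequality holds and up-crossing numbers are finite, and yet some process satisfying (\ref{cond}) is not the sum of a martingale and a continuous adapted process.
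\end{example}

\begin{thebibliography}{99}
\bibitem{Bed06} W. Bednorz, A theorem on majorizing measures, \emph{Ann. Probab.} 34 (2006), 1771--1781.
\bibitem{Bed10} W. Bednorz, Majorizing measures on metric spaces, \emph{C. R. Math. Acad. Sci. Paris} 348 (2010), 75--78.
\bibitem{Bed13} W. Bednorz, The complete characterization of a.s.\ convergence of orthogonal series, \emph{Ann. Probab.} 41 (2013), 1055--1071.
\bibitem{Bur} D. L. Burkholder, Distribution function inequalities for martingales, \emph{Ann. Probab.} 1 (1973), 19--42.
\bibitem{CRRST} A. Chandra, P. Raghavan, W. Ruzzo, R. Smolensky and P. Tiwari, The electrical resistance of a graph captures its commute and cover times, \emph{Comput. Complexity} 6 (1996), 312--340.
\bibitem{HK} M. Hahn and M. Klass, Sample-continuity of square-integrable processes, \emph{Ann. Probab.} 5 (1977), 361--370.
\bibitem{Le} K. L\^e, Stochastic sewing in Banach space, arXiv:2105.09364.
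\bibitem{Liu} X. Liu, On the maximum of a type of random processes, arXiv:1606.05816.
\bibitem{LX} X. Liu and G. Xi, On a maximal inequality and its application to SDEs with singular drift, arXiv:1905.13286.
\bibitem{MN} M. Mendel and A. Naor, Ultrametric skeletons, \emph{Proc. Natl. Acad. Sci. USA} 110 (2013), 19256--19262.
\bibitem{MP} F. Merlev\`ede and M. Peligrad, Rosenthal-type inequalities for the maximum of partial sums of stationary processes and examples, \emph{Ann. Probab.} 41 (2013), 914--960.
\bibitem{MPU} F. Merlev\`ede, M. Peligrad and S. Utev, Functional CLT for martingale-like nonstationary dependent structures, arXiv:1803.11106.
\bibitem{Pas} A. Paszkiewicz, On complete characterization of coefficients of a.e.\ converging orthogonal series, arXiv:math/0507568.
\bibitem{PU} M. Peligrad and S. Utev, A new maximal inequality and invariance principle for stationary sequences, \emph{Ann. Probab.} 33 (2005), 798--815.
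\bibitem{Tal} M. Talagrand, Sample boundedness of stochastic processes under increment conditions, \emph{Ann. Probab.} 18 (1990), 1--49.
\end{thebibliography}

\end{document}
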